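# Undominated Polynomial DC Decompositions Exist Generically on Polytopes, and Only on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A difference of convex decomposition (dcd) is undominated if no nonaffine convex function can be removed from both of its parts. Existing methods seek undominated dcds of a polynomial within a fixed degree. On a bounded domain, however, the removable function may have any degree, and it need not be a polynomial. We ask whether a polynomial dcd can be undominated against all of these competitors. On an interval this happens only for convex or concave objectives. We prove that on every polytope of dimension at least three, every polynomial whose Hessian is nowhere the zero matrix has an undominated polynomial dcd. Unless the objective is convex or concave, such dcds are even dense among all dcds. Generic existence fails on every convex body that is not a polytope. Finally, on every polytope there is an open set of cubics for which the Handelman-based LP and SDP constructions return only dominated dcds, at every degree.

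## 1 INTRODUCTION

MAP inference in a continuous Markov random field with polynomial potentials is a polynomial minimization problem, often with linear constraints. A standard approach writes the objective as $f=g-h$ with $g,h$ convex and runs the convex-concave procedure, or CCCP (Yuille and Rangarajan, 2003; Wang et al., 2014).

The choice of decomposition matters. If a convex function can be subtracted from both $g$ and $h$ without destroying their convexity, then subtracting it tightens every convex upper bound used by the CCCP. Decompositions that allow no such improvement are called *undominated*. Bomze and Locatelli (2004) studied them for quadratics. Ahmadi and Hall (2018) proved that every polynomial on $\mathbb R^n$ has a polynomial dcd that is undominated among polynomials. Murti et al. (2024) carried the notion over to polytopes, and proposed the relaxations SDP-Local and DD-Local with undominated dcds as their target.

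However, passing to a bounded domain changes the problem. On $\mathbb R^n$, growth at infinity bounds the degree of anything that can be removed from a convex polynomial, so existence follows from finite-dimensional compactness. On a polytope there is no such bound. The best dcd of one degree may be improved at a higher degree, and the improvements may never stop.

In this work, we ask whether a polynomial on a polytope has a polynomial dcd that *no* dcd dominates. Our contributions are as follows.

1. For $n\ge3$, the answer is yes whenever the Hessian of $f$ is nowhere the zero matrix on the polytope (Corollary 1). This is a generic condition.

2. If such an $f$ is neither convex nor concave, then every dcd is a uniform limit of undominated polynomial dcds (Theorem 1). Hence undominated dcds can imitate arbitrarily slow runs of the CCCP (Corollary 2).

3. Generic existence characterizes polytopes among convex bodies of dimension at least three (Theorem 2).

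4. For an open set of objectives, every feasible point of SDP-Local and DD-Local is dominated, whatever the degree (Theorem 3).

5. If the Hessian is nowhere indefinite, then only convex and concave objectives have undominated polynomial dcds (Theorem 4). This settles $n=1$, and shows that Theorem 5 of Murti et al. (2024) does not hold as stated.

Our existence proof does not cover $n=2$, and it gives no explicit bound on the degree.

## 2 NOTATION

A convex body $\Omega\subset\mathbb R^n$ is a compact convex set with nonempty interior. Polytopes are full-dimensional and are denoted by $\Gamma$. For a vertex $v$ of $\Gamma$, let $C_v$ be the open convex cone of vectors $\xi$ such that $v+r\xi\in\operatorname{int}\Gamma$ for some $r>0$.

We write $H_p$ for the Hessian of $p$, and $\partial_\xi p=\xi^\top\nabla p$. Throughout, $f$ is a real polynomial, and $g=f+h$, $g_0=f+h_0$, and so on. A point $x$ is *flat* if $H_f(x)=0$. For $P\succ0$ and $\xi\ne0$, put
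$$P^\xi=P-\frac{P\xi\xi^\top P}{\xi^\top P\xi}.$$
Since $z^\top P^\xi z=\min_t\,(z+t\xi)^\top P(z+t\xi)$, this matrix is positive semidefinite, has kernel $\mathbb R\xi$, and is monotone in $P$.

## 3 BACKGROUND

We recall domination and the certificates used to construct dcds on polytopes. Further literature is discussed in Appendix A.

### 3.1 Undominated Decompositions and the CCCP

**Definition 1.** *A dcd of $f$ on $\Omega$ is a continuous function $h:\Omega\to\mathbb R$ such that $h$ and $g=f+h$ are convex. A common summand is a continuous function $u$ such that $u$, $h-u$ and $g-u$ are convex on $\Omega$. If $u$ is not affine, the dcd $h-u$ dominates $h$. We call $h$ undominated if every common summand is affine.*

This is Definition 3 of Murti et al. (2024), read modulo affine functions as in Ahmadi and Hall (2018). For differentiable $h$, the CCCP on $\Gamma$ is the iteration
$$x_{j+1}\in\arg\min_{y\in\Gamma}\ g(y)-\nabla h(x_j)^\top y. \tag{1}$$

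### 3.2 Handelman Certificates

Write $\Gamma=\{\lambda_1\ge0,\dots,\lambda_K\ge0\}$ with each $\lambda_i$ affine, and let $\Lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. Let $\mathcal H$ be the cone of finite nonnegative combinations of the $\Lambda^\alpha$. It contains every polynomial that is positive on $\Gamma$ (Handelman, 1988).

We call a symmetric polynomial matrix $P$ *certified* if one of the following holds.

(a) $P=\sum_\alpha B_\alpha\Lambda^\alpha$, a finite sum with all $B_\alpha\succeq0$.

(b) There are polynomials $Q_{ij}$, $i\neq j$, such that every $P_{ii}-\sum_{j\ne i}Q_{ij}$ and every $Q_{ij}\pm P_{ij}$ lies in $\mathcal H$.

SDP-Local requires (a) for $H_h$ and $H_g$, and DD-Local requires (b).

## 4 EXISTENCE OF UNDOMINATED POLYNOMIAL DC DECOMPOSITIONS

This section states the main theorem, the four lemmas behind it, and its consequences. Complete proofs are in Appendix B.

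### 4.1 The Density Theorem

**Theorem 1.** *Let $n\ge3$, let $\Gamma\subset\mathbb R^n$ be a polytope, and let $f$ be neither convex nor concave on $\Gamma$. Suppose that no vertex of $\Gamma$ is flat, and that the non-flat points of $\operatorname{int}\Gamma$ form a connected set.*

*Then for every convex body $\Omega\supseteq\Gamma$, every dcd of $f$ on $\Omega$ is a uniform limit of polynomial dcds on $\Omega$ whose restrictions to $\Gamma$ are undominated.*

The main case is $\Omega=\Gamma$. Larger bodies are used in Corollaries 2 and 3.

### 4.2 Constraining Common Summands along Curves

A convex polynomial whose Hessian is singular along a curve imposes linear equations on all of its summands.

**Lemma 1.** *Let $p$ be a polynomial, and let $u$ and $p-u$ be continuous and convex on $\Gamma$. Then $u$ is $C^1$ on $\operatorname{int}\Gamma$, and $\nabla u$ extends continuously to $\Gamma$. Moreover, let $\gamma:[0,1]\to\Gamma$ be a $C^1$ curve with $\gamma((0,1])\subset\operatorname{int}\Gamma$. If a fixed vector $\xi$ satisfies $\xi^\top H_p\xi=0$ along $\gamma$, then $\partial_\xi u$ is constant along $\gamma$.*

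We will insert many such curves into a given dcd. Singularity of a polynomial Hessian along an arc extends to the whole algebraic curve containing the arc, so we use small closed curves.

A *background* is a function $h_0$, smooth near some convex body $\Omega'$ with $\Omega\subset\operatorname{int}\Omega'$, such that $H_{h_0},H_{g_0}\succ0$ on $\Omega'$. Let $p$ be one of $h_0,g_0$, and let $\bar p$ be the other. For a unit vector $\xi$, define
$$\Phi_{p,\xi}(x)=x-(\xi^\top x)\,\xi+\partial_\xi p(x)\,\xi .$$
Since $\partial_\xi^2p>0$ and $\Omega'$ is convex, this is a diffeomorphism from $\operatorname{int}\Omega'$ onto an open set.

**Definition 2.** *The vector $\xi$ is $p$-admissible at $x$ if*
$$H_p(x)^\xi+H_{\bar p-p}(x)\succ0. \tag{2}$$
*A $p$-loop with direction $\xi$ is a closed curve $Z\subset\operatorname{int}\Omega'$ such that $\xi$ is $p$-admissible on $Z$ and $\Phi_{p,\xi}(Z)=S+c\xi$, for a round circle $S\subset\xi^\perp$ and a constant $c$. A loop is an $h_0$-loop or a $g_0$-loop.*

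Thus $\partial_\xi p=c$ on a loop. Condition (2) says that the curvature of $p$ in direction $\xi$ can be removed while $\bar p$ stays strongly convex.

The next lemma supplies loops at the vertices.

**Lemma 2.** *Let $n\geq 3$, and suppose that no vertex of $\Gamma$ is flat. Every dcd on $\Omega$ is a uniform limit of backgrounds with the following property. There are pairwise disjoint loops $Z_v\ni v$, one for each vertex $v$, such that the direction of $Z_v$ and a tangent vector to $Z_v$ at $v$ both lie in $C_v$.*

Finitely many disjoint loops can be made exactly singular for a polynomial dcd, after a small perturbation.

**Lemma 3.** *Let $n\ge3$ and $\varepsilon>0$. Let $Z_1,\dots,Z_m$ be disjoint loops, with directions $\xi_i$ and marked points $a_i\in Z_i$. Then there are a polynomial dcd $h$ on $\Omega'$, closed curves $Z_i'$ and vectors $\xi_i'$ such that:*

1. *$|h-h_0|<\varepsilon$ on $\Omega'$, and $|\xi_i'-\xi_i|<\varepsilon$.*
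2. *As parametrized curves, $Z_i'$ and $Z_i$ are $\varepsilon$-close in $C^1$ and agree at $a_i$.*
3. *On $Z_i'$ we have $\xi_i'^\top H_h\xi_i'=0$ if $Z_i$ is an $h_0$-loop, and $\xi_i'^\top H_g\xi_i'=0$ if it is a $g_0$-loop.*

The equations from all loops together leave only affine functions. Let $\mathcal T$ be the set of triples $(x,y,\xi)$ such that $x$ and $y$ lie on a common loop that has direction $\xi$ and is contained in $\operatorname{int}\Gamma$.

**Lemma 4.** *Assume the hypotheses of Theorem 1, and fix a background. Let $w$ be convex on $\operatorname{int}\Gamma$. Suppose that $\partial_\xi w(x)=\partial_\xi w(y)$ whenever $(x,y,\xi)\in\mathcal T$ and $w$ is differentiable at $x$ and $y$. Then $w$ is affine.*

*Proof Sketch for Theorem 1.* We apply Lemma 3 to the vertex loops and the first $k$ members of a dense sequence of loops. Suppose the resulting dcds have nonaffine common summands, and normalize these to have maximum one. By Lemma 4 they tend to zero in the interior. The vertex loops force them to tend to zero at the vertices too. This is impossible, since a convex function on a polytope attains its maximum at a vertex. □

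### 4.3 Consequences

**Corollary 1.** *Let $n\ge3$. If $f$ has no flat point in the polytope $\Gamma$, then $f$ has an undominated polynomial dcd on $\Gamma$. For each $d\ge2$, this hypothesis holds on an open dense set of polynomials of degree at most $d$.*

**Corollary 2.** *Under the hypotheses of Theorem 1, let $h_*$ be a polynomial with $H_{h_*},H_{f+h_*}\succ0$ on $\Gamma$. For every $m$ and $\varepsilon>0$, there is an undominated polynomial dcd whose first $m$ CCCP iterates are within $\varepsilon$ of those of $h_*$, from every starting point.*

For $h_*=R|x|^2$ with $R$ large, each step of (1) has length at most $\max_\Gamma|\nabla f|/R$. So undominatedness alone guarantees no rate of progress, even for a fixed objective.

If only polynomial competitors are allowed, the shape of the domain and the flat points play no role.

**Corollary 3.** *Let $n\ge3$, and let $H_f$ be indefinite at some point of a convex body $\Omega$. Then the polynomial dcds that are dominated by no polynomial dcd are dense among all dcds on $\Omega$.*

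## 5 OBSTRUCTIONS TO UNDOMINATED DECOMPOSITIONS

We now show that singular Hessians, which drive the construction above, are also necessary.

**Lemma 5.** *Let $h$ be an undominated polynomial dcd on a convex body $\Omega$, and let*
$$\Sigma=\{x\in\Omega:\det H_h(x)\det H_g(x)=0\}.$$
*Then every hyperplane that meets $\operatorname{int}\Omega$ meets $\Sigma$. In particular, every exposed point $v$ of $\Omega$ is a limit of points of $\Sigma\setminus\{v\}$.*

### 5.1 Domains That Are Not Polytopes

**Theorem 2.** *If a convex body $\Omega$ is not a polytope, then for each $d\ge3$ a nonempty open set of polynomials of degree at most $d$ has no undominated polynomial dcd on $\Omega$.*

Combining this with Corollary 1, a convex body of dimension at least three is a polytope if and only if a generic cubic has an undominated polynomial dcd on it.

### 5.2 Decompositions with Handelman Certificates

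**Theorem 3.** *Let $h$ be a polynomial dcd on $\Gamma$, of any degree, with $H_h$ and $H_g$ certified.*

1. *If $H_f\succ0$ at a vertex $v$ and $H_f\prec0$ at all adjacent vertices, then $h$ is dominated. On every polytope, a nonempty open set of cubics satisfies this condition.*
2. *If every edge of $\Gamma$ contains a point where $H_f\succ0$ and a point where $H_f\prec0$, then $h$ is dominated by a polynomial dcd.*

For $n\ge3$, a generic objective of either kind does have an undominated polynomial dcd, by Corollary 1. No level of SDP-Local or DD-Local can certify it.

### 5.3 Hessians That Are Nowhere Indefinite

**Theorem 4.** *Suppose $H_f$ is nowhere indefinite on a convex body $\Omega$. Then $f$ has an undominated polynomial dcd on $\Omega$ if and only if it is convex or concave there.*

This covers every univariate polynomial. It also covers $x_1^3$ on $[-1,1]^n$, so connectedness cannot be dropped from Theorem 1.

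**Remark.** Theorem 5 of Murti et al. (2024) asserts that minimizing $\max_\Gamma\operatorname{Tr}H_h$ over polynomial dcds gives an undominated dcd. By Theorem 4, this fails for $f=x^3$ on $[-1,1]$. A minimizer can even be dominated within its own degree. Every dcd of this $f$ that is a polynomial has $h''(-1)\ge6$, so both $h''=5-x$ and $h''=3-3x$ are optimal, and the second dominates the first.

## 6 CONCLUSIONS

In dimension at least three, generic polynomials have undominated polynomial dcds on polytopes, and on no other convex bodies. For a generic objective that is neither convex nor concave, these dcds are dense. Since undominatedness alone does not control the progress of the CCCP, quantitative criteria such as the maximal trace remain necessary.

Three questions are left open. The first is generic existence on polygons, where our loops do not exist. The second is the general case of a flat vertex or a separating flat set. The third is to bound the degree of an undominated dcd in terms of $f$ and $\Gamma$.

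# APPENDIX

Appendix A discusses earlier work, and Appendix B contains the proofs.

## A RELATED WORK

### A.1 Undominated Decompositions

The closest existence result is Theorem 1 of Ahmadi and Hall (2018). Its domain is $\mathbb R^n$, and its competitors are polynomials of bounded degree. That paper also shows that domination tightens the CCCP upper bound, and that minimizing the largest Hessian eigenvalue can return a dominated dcd. The polytope setting and the certificates of Section 3.2 come from Murti et al. (2024). Pirani (2026) studies the same order for smooth dcds on compact convex sets, and shows that several cutting-plane complexity measures are monotone under it. Brandenburg et al. (2025) study minimal decompositions of piecewise linear functions.

### A.2 Extremal Convex Functions and Minimal Pairs

Theorem 1 is in the spirit of Johansen (1974) and Bronshtein (1978), who showed that extremal convex functions are dense in dimension at least two. Polyhedral examples of that kind are rigid for the same reason that simplicial polytopes are indecomposable (Shephard, 1963), and Lemma 4 is a continuous analogue of this rigidity. Such examples do not give polynomial dcds. Indeed, a convex polynomial whose Hessian is positive definite somewhere is never extremal, since a small bump can be added to it or subtracted from it.

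Lemma 5 is related to reduction criteria for pairs of convex sets (Grzybowski et al., 2008). The smoothed maximum used in Lemma 3 is a standard device for gluing convex functions.

## B PROOFS OF MAIN RESULTS

We use three facts about convex functions on an open convex set (Rockafellar, 1970, Theorems 10.9, 24.5 and 25.5).

- A uniformly bounded sequence has a locally uniformly convergent subsequence.
- If differentiable convex functions $w_k$ converge pointwise to a finite function $w$, if $x_k\to x$, and if $w$ is differentiable at $x$, then $\nabla w_k(x_k)\to\nabla w(x)$.
- A convex function is differentiable almost everywhere.

### Proof of Lemma 1

Mollify $u$ and $p$ at scale $\delta$. At distance more than $\delta$ from $\partial\Gamma$, we have $0\preceq H_{u_\delta}\preceq H_{p_\delta}\preceq LI$, with $L$ independent of $\delta$. By the Arzelà–Ascoli theorem, $u$ is $C^1$ in the interior and $\nabla u_\delta\to\nabla u$ locally uniformly. The gradient $\nabla u$ is $L$-Lipschitz, so it extends to $\Gamma$.

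Along $\gamma$, the Cauchy–Schwarz inequality for the form $H_{u_\delta}$ gives
$$\Big|\frac{d}{dt}\partial_\xi u_\delta(\gamma(t))\Big|^2=|\dot\gamma^\top H_{u_\delta}\xi|^2\le L|\dot\gamma|^2\;\xi^\top H_{p_\delta}\xi .$$
The right side tends to zero uniformly on compact subsets of $(0,1]$. Hence $\partial_\xi u\circ\gamma$ is constant on $(0,1]$, and by continuity on $[0,1]$. □

### Proof of Lemma 2

**Step 1: Smoothing.** Let $h_*$ be a dcd on $\Omega$. Compose $f$ and $h_*$ with a homothety of ratio slightly below one about an interior point, and then mollify. This gives smooth functions $\tilde f,\tilde h$ near a body $\Omega'$ with $\Omega\subset\operatorname{int}\Omega'$, such that $\tilde h$ and $\tilde f+\tilde h$ are convex.

Given $\varepsilon>0$, we can arrange that $|\tilde h-h_*|<\varepsilon$ on $\Omega$ and $\|H_{\tilde f}-H_f\|<\varepsilon$ on $\Omega'$. Then $h_1=\tilde h+\varepsilon|x|^2$ is a background close to $h_*$.

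**Step 2: Changing the Hessians at the vertices.** Fix a vertex $v$. Since $C_v$ is open and $H_f(v)\ne0$, there is a unit vector $\xi_v\in C_v$ with $\xi_v^\top H_f(v)\xi_v\ne0$. Choose $\zeta_v\in C_v$ linearly independent of $\xi_v$, and choose $B_v\succ0$ with $\xi_v^\top B_v\zeta_v<0$. Put
$$h_0(x)=h_1(x)+\sum_v\delta^{1/2}\big(\delta^2+(x-v)^\top B_v(x-v)\big)^{1/2}.$$
The added terms are smooth and convex, and they tend to zero uniformly as $\delta\to0$. Both $H_{h_0}(v)$ and $H_{g_0}(v)$ have the form $\delta^{-1/2}B_v+O(1)$, and both are $\succeq\delta^{-1/2}B_v$.

**Step 3: The loop at $v$.** We drop the subscript $v$ from $\xi,\zeta,B$. Choose $p\in\{h_0,g_0\}$ so that $E=H_{\bar p-p}(v)=\pm H_f(v)$ satisfies $\xi^\top E\xi>0$. Then $E$ is positive definite on the kernel of $B^\xi$. For small $\delta$, it follows that
$$H_p(v)^\xi+E\succeq\delta^{-1/2}B^\xi+E\succ0 .$$
So $\xi$ is $p$-admissible near $v$.

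For small $\delta$ we also have $\xi^\top H_p(v)\zeta<0<\xi^\top H_p(v)\xi$. Hence some $\tau$ in the segment $[\xi,\zeta]\subset C_v$ satisfies $\xi^\top H_p(v)\tau=0$. The vector $D\Phi_{p,\xi}(v)\tau$ is then nonzero and orthogonal to $\xi$.

In the hyperplane $\Phi_{p,\xi}(v)+\xi^\perp$, take a small circle through $\Phi_{p,\xi}(v)$ tangent to this vector. Its preimage is a loop through $v$ with tangent $\tau$. Small enough circles give disjoint loops. □

### Proof of Lemma 3

Steps 1–3 treat one loop at a time. We describe them for an $h_0$-loop $Z$ with direction $\xi$ and marked point $a$. For a $g_0$-loop, exchange $g$ and $h$ and replace $f$ by $-f$. The symbols $\kappa_j$ denote positive constants.

**Step 1: A local model.** Write $x=y+t\xi$ with $y\in\xi^\perp$. For $y$ near $S$, the equation $\partial_th_0=c$ defines a smooth function $t=T_0(y)$, and $Z$ is its graph over $S$. Put
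$$A_0(y)=h_0(y,T_0(y))-cT_0(y).$$
By Taylor's theorem in $t$,
$$h_0-A_0-ct\ge\kappa_0\,(t-T_0)^2\quad\text{near }Z. \tag{3}$$

Regard $A_0$ as a function of $x$. Implicit differentiation gives $H_{A_0}=H_{h_0}^\xi$ on $Z$. So on $Z$ the $yy$-block of $H_{A_0}$ is positive definite, and $H_{A_0}+H_f\succ0$ by (2).

The circle $S$ is cut out of $\xi^\perp$ by one quadratic and $n-3$ affine polynomials, whose gradients are independent on $S$. Let $\sigma(y)$ be the sum of their squares, so that $|\nabla\sigma|=O(\sqrt\sigma)$. Fix $\theta>0$ so small that $A_1=A_0-\theta\sigma$ retains both definiteness properties on $Z$.

For functions $A,T$ of $y$, define
$$s=t-T(y),\qquad D=\sigma+s^2,\qquad \varphi_{A,T}=A+ct+s^2D .$$
We claim that there is a neighborhood $U$ of $Z$ such that, for all $(A,T)$ sufficiently $C^2$-close to $(A_1,T_0)$, the function $\varphi=\varphi_{A,T}$ satisfies
$$H_\varphi\succeq\kappa_1D\,I,\qquad H_{f+\varphi}\succeq\kappa_1I\qquad\text{on }U. \tag{4}$$

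To see this, note that $\partial_t^2\varphi=2\sigma+12s^2\ge2D$. Also, every second derivative of $s^2\sigma+s^4$ is $O(D)$, uniformly when $T$ is bounded in $C^2$. The function $D$ is uniformly small if $U$ is thin and $T$ is close to $T_0$. The second inequality in (4) follows at once. For the first, the quadratic form of $H_\varphi$ at $(\alpha,\beta)\in\xi^\perp\times\mathbb R$ is at least
$$\kappa_2|\alpha|^2-2CD|\alpha||\beta|+2D\beta^2\ \ge\ \frac{\kappa_2}{2}|\alpha|^2+\Big(2D-\frac{2C^2D^2}{\kappa_2}\Big)\beta^2$$
for a constant $C$. This proves the claim.

Let $\varphi_0=\varphi_{A_1,T_0}$. By (3), with $T=T_0$ we have $h_0-\varphi_0\ge\theta\sigma+(\kappa_0-D)s^2$ near $Z$. Hence $Z$ has a compact neighborhood $N\subset U\cap\operatorname{int}\Omega'$ on which $h_0-\varphi_0\ge0$, with equality exactly on $Z$. We take these neighborhoods disjoint for different loops. Fix $\eta\in(0,\varepsilon/5)$ such that $h_0-\varphi_0\ge4\eta$ on $\partial N$.

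**Step 2: Polynomial models in general position.** Choose polynomials $A,T$ that are $C^2$-close to $A_1,T_0$ near $S$. Adjust $T$ by a small constant so that its graph contains $a$.

The polynomials defining $S$, together with $s$, are $n-1$ polynomials. Their real zero set is the graph $Z_T$ of $T$ over $S$, and their gradients are independent there. Their complex zero set $V\subset\mathbb C^n$ is a graph over a conic, so it has dimension one.

For a real matrix $M$ near $I$, let $L(x)=a+M(x-a)$. We choose $M$ so that $L(V)$ misses the union $V'$ of the complex curves already chosen for earlier loops. This is possible for the following reason. First, $a\notin V'$, because the real points of $V'$ lie in the other neighborhoods. Second, for $z\in V\setminus\{a\}$ and $z'\in V'$, the equation $M(z-a)=z'-a$ has codimension $n$ in $\mathbb C^{n\times n}$. The bad matrices therefore form a constructible set of dimension at most
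$$n^2-n+2<n^2 .$$
Such a set contains no real neighborhood of $I$.

Put
$$Z'=L(Z_T),\qquad \xi'=M\xi,\qquad \psi=\varphi_{A,T}\circ L^{-1}+2\eta .$$
Then $\psi$ is a polynomial, $a\in Z'$, and $\xi'^\top H_\psi\xi'=0$ on $Z'$. If the approximations are close enough, and then $M$ is close enough to $I$, the curve $Z'$ and the vector $\xi'$ are as close to $Z$ and $\xi$ as required. We can also ensure that
$$|\psi-2\eta-\varphi_0|<\eta\ \text{ on }N,\qquad Z'\subset\{x\in\operatorname{int}N:\ h_0-\varphi_0<\eta/2\}, \tag{5}$$
$$H_\psi,\ H_{f+\psi}\succeq\kappa_3\operatorname{dist}(x,Z')^2\,I\ \text{ on }N. \tag{6}$$
Here (6) follows from (4). Indeed, independence of the gradients implies that $D$ is at least a constant multiple of $\operatorname{dist}(x,Z_T)^2$ on compact sets.

**Step 3: Gluing.** Let $\chi$ be a smooth convex function on $\mathbb R$ with $\chi(t)=|t|$ for $|t|\ge\eta/4$. On $N$, define the smoothed maximum
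$$\hat h=\frac{h_0+\psi}{2}+\chi\Big(\frac{h_0-\psi}{2}\Big).$$
Since $|\chi'|\le1$ and $\chi''\ge0$, at each point there is $\omega\in[0,1]$ such that
$$H_{\hat h}\succeq\omega H_{h_0}+(1-\omega)H_\psi,\qquad H_{f+\hat h}\succeq\omega H_{g_0}+(1-\omega)H_{f+\psi}.$$
By (5), we have $h_0-\psi>\eta$ near $\partial N$, and $h_0-\psi<-\eta/2$ near $Z'$. So $\hat h=h_0$ near $\partial N$, and $\hat h=\psi$ near $Z'$. Also $0\le\hat h-h_0\le4\eta$ on $N$.

Do this for every loop, and set $\hat h=h_0$ elsewhere. The result is smooth, and it equals a polynomial $q_i$ near each $Z_i'$. With $\Delta(x)=\operatorname{dist}(x,\bigcup_iZ_i')$, it satisfies
$$H_{\hat h},\ H_{f+\hat h}\succeq\kappa_4\Delta^2I\quad\text{on }\Omega'. \tag{7}$$

**Step 4: Passing to a polynomial.** Let $J_i\subset\mathbb R[x]$ be the ideal generated by the $n-1$ polynomials of Step 2 for the $i$th loop, composed with $L^{-1}$. The complex zero sets of the $J_i$ are disjoint. By the Nullstellensatz, after taking real parts, the $J_i$ are pairwise comaximal, and hence so are their fourth powers. The Chinese remainder theorem gives a polynomial $q$ with $q-q_i\in J_i^4$ for all $i$.

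Let $e_1,\dots,e_r$ generate $\prod_iJ_i^4$. We claim that
$$\hat h=q+\sum_je_jb_j$$
for functions $b_j$ smooth near $\Omega'$. By a partition of unity, it suffices to check this locally. At a point outside the curves, some $e_j$ is nonzero, and we divide by it. Near a point of $Z_i'$, we have $\hat h-q=q_i-q\in J_i^4$. We multiply and divide this by an element of $\prod_{l\ne i}J_l^4$ that is nonzero at the point. This proves the claim.

Choose polynomials $\tilde b_j$ within $\delta$ of $b_j$ in $C^2(\Omega')$, and put $h=q+\sum_je_j\tilde b_j$. The derivatives of $e_j$ of order at most two lie in every $J_i^2$, so they are $O(\Delta^2)$. Hence
$$\|H_h-H_{\hat h}\|\le C\delta\Delta^2\quad\text{on }\Omega',$$
with $C$ independent of $\delta$. For small $\delta$, (7) shows that $h$ is a dcd, and $|h-h_0|<\varepsilon$. Finally, $H_h=H_{\hat h}$ on every $Z_i'$, which gives the third assertion. □

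### Proof of Lemma 4

Let $W_+$ and $W_-$ be the open subsets of $\operatorname{int}\Gamma$ on which $H_f$ has a positive and a negative eigenvalue, respectively. Both are nonempty, since $f$ is neither concave nor convex. Their union $W$ is connected by hypothesis. It is dense because $f$ is a nonaffine polynomial.

**Step 1: Loops near a point.** Let $x_0\in W_+$. Choose a basis in which the forms $H_{h_0}(x_0)$ and $H_{g_0}(x_0)$ are $I$ and $\operatorname{diag}(\nu_1,\dots,\nu_n)$. All $\nu_i$ are positive, and we may assume $\nu_1>1$. Let $\xi_0$ be the unit vector along the first basis vector. For $p=h_0$ and $\xi=\xi_0$, the form in (2) is $\operatorname{diag}(\nu_1-1,\nu_2,\dots,\nu_n)\succ0$.

So there is a ball about $x_0$ in $\operatorname{int}\Gamma$ on which all unit vectors $\xi$ in a neighborhood $\Xi$ of $\xi_0$ are $h_0$-admissible. After shrinking $\Xi$, the inverse function theorem with parameters shows that the image of this ball under $\Phi_{h_0,\xi}$ contains a ball of fixed radius about $\Phi_{h_0,\xi}(x_0)$.

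Consequently $x_0$ has a neighborhood $O$ such that
$$x\ne y\in O,\quad\xi\in\Xi,\quad\partial_\xi h_0(x)=\partial_\xi h_0(y)\quad\Longrightarrow\quad(x,y,\xi)\in\mathcal T. \tag{8}$$
The loop is the preimage of a circle, parallel to $\xi^\perp$, that has the images of $x$ and $y$ as the ends of a diameter.

**Step 2: The local form of $w$.** Shrink $O$ so that $\nabla h_0$ maps it diffeomorphically onto a ball. On that ball, the field $F=\nabla w\circ(\nabla h_0)^{-1}$ is bounded and defined almost everywhere. Let $\xi\in\Xi$ and $\tau\perp\xi$. By (8),
$$\xi^\top F(z+\tau)=\xi^\top F(z)$$
for almost every $z$ such that both points lie in the ball.

A mollification $F_\delta$ inherits this identity on a smaller concentric ball. Hence $\xi^\top DF_\delta(z)\tau=0$ for all $\tau\perp\xi$. Every $\xi\in\Xi$ is thus an eigenvector of $DF_\delta(z)^\top$, which forces $DF_\delta(z)=\lambda(z)I$.

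The $i$th component of $F_\delta$ therefore depends only on $z_i$, and so does $\lambda$. This holds for every $i$, so $\lambda$ is constant. Letting $\delta\to0$ gives $F(z)=\lambda z+b$ almost everywhere, for constants $\lambda$ and $b$. Since $w$ is locally Lipschitz, $w-\lambda h_0$ is affine near $x_0$.

Thus $w$ is smooth on $W_+$, with $H_w=\lambda H_{h_0}$ and $\lambda$ locally constant. By symmetry, $H_w=\mu H_{g_0}$ on $W_-$, with $\mu$ locally constant.

**Step 3: Both multipliers vanish.** By Step 2, the set $\{x\in W:H_w(x)=0\}$ is open and closed in $W$. Since $W$ is connected, there is a point in $W_+\cap W_-$. At this point $\lambda H_{h_0}=\mu H_{g_0}$, and $H_f=H_{g_0}-H_{h_0}$ is indefinite. The difference of two proportional positive definite matrices is never indefinite, so $\lambda=\mu=0$ there.

Hence $H_w=0$ on all of $W$. So $w$ is affine on $W$, and by density on $\operatorname{int}\Gamma$. □

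### Proof of Theorem 1

It suffices to approximate a background $h_0$ given by Lemma 2.

**Step 1: A sequence of disjoint loops.** Choose triples $(x_j,y_j,\xi_j)\in\mathcal T$ such that every element of $\mathcal T$ is the limit of a subsequence. Let $Z_j\subset\operatorname{int}\Gamma$ be a corresponding loop.

We may assume that each $Z_j$ misses the earlier loops and the vertex loops. To arrange this, translate the circle $\Phi_{p,\xi_j}(Z_j)$ by a small vector of $\mathbb R^n$ and take its preimage, which is again a loop in $\operatorname{int}\Gamma$. The translations that meet a given curve form a smooth image of a two-dimensional manifold. This is a null set, since $n\ge3$. We move $x_j,y_j$ with the loop, by less than $1/j$, which preserves the subsequence property.

For each $k$, apply Lemma 3 to $Z_1,\dots,Z_k$ and to the vertex loops, with each $Z_v$ marked at $v$. Use an accuracy at most $1/k$, and small enough that $Z_1',\dots,Z_k'$ remain in $\operatorname{int}\Gamma$. We obtain polynomial dcds $h_k$ converging uniformly to $h_0$. We claim that $h_k$ is undominated on $\Gamma$ for all large $k$.

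**Step 2: Normalizing the summands.** Suppose not, and pass to a subsequence along which $h_k$ has a nonaffine common summand $u_k$ on $\Gamma$. Fix $o\in\operatorname{int}\Gamma$. Subtract from $u_k$ its tangent plane at $o$, and rescale, to obtain a convex function $w_k$ with
$$w_k\ge0,\qquad w_k(o)=0,\qquad\max_\Gamma w_k=1 .$$
By Lemma 1, along each perturbed interior loop, the derivative of $u_k$ in the perturbed direction is constant. The same is then true of $w_k$. Passing to a further subsequence, $w_k$ converges locally uniformly on $\operatorname{int}\Gamma$ to a convex function $w$.

**Step 3: The interior.** Let $(x,y,\xi)\in\mathcal T$, with $w$ differentiable at $x$ and $y$. For large $k$ there are indices $j(k)\le k$ whose triples converge to $(x,y,\xi)$. The corresponding perturbed loops give triples $(x_k',y_k',\xi_k')\to(x,y,\xi)$ with
$$\partial_{\xi_k'}w_k(x_k')=\partial_{\xi_k'}w_k(y_k').$$
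In the limit, $\partial_\xi w(x)=\partial_\xi w(y)$. By Lemma 4, $w$ is affine. It is nonnegative and vanishes at the interior point $o$, so $w=0$.

**Step 4: The vertices.** Fix a vertex $v$. Let $\xi\in C_v$ be the direction of $Z_v$, and parametrize $Z_v$ by $\gamma$, with $\gamma(0)=v$ and $\dot\gamma(0)\in C_v$. The perturbed curves and directions satisfy $\gamma_k(0)=v$, $\gamma_k\to\gamma$ in $C^1$, and $\xi_k'\to\xi$.

For small $t$ and large $k$, the quotient $(\gamma_k(t)-v)/t$ stays in a fixed closed ball inside $C_v$. Hence there is $r>0$ such that $v+r\xi$, $\gamma((0,r])$ and, for large $k$, $\gamma_k((0,r])$ all lie in $\operatorname{int}\Gamma$.

The gradient inequality for $w_k$ extends to $v$ by continuity. Combining it with Lemma 1 gives
$$w_k(v)\le w_k(v+r\xi_k')-r\,\partial_{\xi_k'}w_k(v)=w_k(v+r\xi_k')-r\,\partial_{\xi_k'}w_k(\gamma_k(r)).$$
Both terms on the right tend to zero, because $w=0$. So $w_k\to0$ at each of the finitely many vertices. But $w_k$ attains its maximum, which is one, at a vertex. This contradiction proves the theorem. □

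### Proofs of Corollaries 1–3

*Corollary 1.* If $f$ is convex or concave, take $h=0$ or $h=-f$, respectively. A common summand is then both convex and concave, hence affine. Otherwise, apply Theorem 1 to the dcd $R|x|^2$ with $R$ large.

The absence of flat points is an open condition, by compactness. For density, note that $H_f(\Gamma)$ is a null set in the space of symmetric matrices, whose dimension exceeds $n$. So there are arbitrarily small symmetric matrices $E\notin H_f(\Gamma)$, and $f-\frac12x^\top Ex$ has no flat point in $\Gamma$. □

*Corollary 2.* The polynomial $h_*$ is a dcd on some convex body $\Omega$ with $\Gamma\subset\operatorname{int}\Omega$. Let $h_k\to h_*$ be given by Theorem 1. If $x^{(k)}\to x$ in $\Gamma$, then $\nabla h_k(x^{(k)})\to\nabla h_*(x)$. The objectives in (1) then converge uniformly to a strictly convex function, so any choice of minimizers converges to its unique minimizer.

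By induction, the first $m$ iterates converge along every convergent sequence of starting points. Compactness of $\Gamma$ makes this convergence uniform in the starting point. □

*Corollary 3.* Apply Theorem 1 with $\Gamma\subset\Omega$ a small simplex on which $H_f$ is indefinite. A polynomial common summand on $\Omega$ is then affine on $\Gamma$, and therefore affine everywhere. □

### Proof of Lemma 5

Suppose a hyperplane $\{\ell=0\}$ meets $\operatorname{int}\Omega$ and misses $\Sigma$. By compactness, $H_h$ and $H_g$ are uniformly positive definite on $\Omega\cap\{|\ell|\le\delta\}$ for some $\delta>0$. Take a smooth convex $\chi$ with $\chi''(0)>0$ and with $\chi''$ supported in $[-\delta,\delta]$. For small $\varepsilon>0$, the function $\varepsilon\chi(\ell)$ is a nonaffine common summand, a contradiction.

If $v$ is exposed, some affine function $\ell$ is nonnegative on $\Omega$ and vanishes there only at $v$. For small $t>0$, the sections $\Omega\cap\{\ell=t\}$ meet the interior, and they shrink to $v$ as $t\to0$. Each of them contains a point of $\Sigma$. □

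### Proof of Theorem 2

Exposed points are dense among extreme points (Rockafellar, 1970, Theorem 18.6), so $\Omega$ has infinitely many of them. Their Zariski closure has finitely many irreducible components. One component $V$ therefore contains two distinct exposed points $a$ and $b$.

Consider the open set of polynomials with $H_f(a)\succ0$ and $H_f(b)\prec0$. It contains the cubic $\sum_{i=1}^n\ell_i^3$, where the $\ell_i$ are affine functions with independent gradients, $\ell_i(a)=1$ and $\ell_i(b)=-1$.

Suppose such an $f$ has an undominated polynomial dcd $h$. By Lemma 5, the polynomial $\det H_h\det H_g$ vanishes at all exposed points, and hence on $V$. By irreducibility, one of the two factors vanishes on all of $V$. This contradicts $H_g(a)\succeq H_f(a)\succ0$ and $H_h(b)\succeq-H_f(b)\succ0$. □

### Proof of Theorem 3

Let $P$ be certified. We first show that if $x$ lies in the smallest face of $\Gamma$ containing $y$, then
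$$P(y)\succeq\varepsilon P(x)\quad\text{for some }\varepsilon>0. \tag{9}$$
Every $\lambda_i$ that vanishes at $y$ also vanishes at $x$. So for small $\varepsilon$ we have $\Lambda^\alpha(y)\ge\varepsilon\Lambda^\alpha(x)$ for the finitely many $\alpha$ in the certificate. In case (a), this gives (9) directly.

In case (b), put $\tilde P=P(y)-\varepsilon P(x)$ and $\tilde Q_{ij}=Q_{ij}(y)-\varepsilon Q_{ij}(x)$. Then
$$\tilde P_{ii}\ge\sum_{j\ne i}\tilde Q_{ij}\ge\sum_{j\ne i}|\tilde P_{ij}|,$$
so $\tilde P\succeq0$. This proves (9).

*Part 1.* If $y\ne v$ is close to $v$, then the smallest face containing $y$ contains $v$ and an adjacent vertex $v'$. We have $H_g(v)\succ0$ and $H_h(v')\succ0$. By (9), both Hessians are positive definite at $y$. So $v$ is not a limit of points of $\Sigma\setminus\{v\}$, and $h$ is dominated by Lemma 5.

The condition on $f$ is open. To satisfy it, take affine functions $\ell_1,\dots,\ell_n$ with independent gradients that vanish at $v$ and are positive on $\Gamma\setminus\{v\}$. The cubic $f=\sum_i(\delta\ell_i^2-\ell_i^3)$ has
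$$H_f=\sum_i(2\delta-6\ell_i)\nabla\ell_i\nabla\ell_i^\top,$$
which has the required signs for small $\delta>0$.

*Part 2.* The smallest face containing a non-vertex contains an edge. By (9), the function $\rho=\min\{\lambda_{\min}(H_h),\lambda_{\min}(H_g)\}$ can vanish on $\Gamma$ only at vertices.

Let $G(t)=\prod_v(t-v_1)^2$, where $v_1$ is the first coordinate of the vertex $v$. The functions $\rho$ and $G(x_1)$ are continuous and semialgebraic on the compact set $\Gamma$, and the second vanishes wherever the first does. The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) therefore gives $G(x_1)^m\le C\rho(x)$ on $\Gamma$, for some integer $m\geq1$ and some $C>0$. A polynomial $u(x_1)$ with $u''=G^m/C$ is then a nonaffine common summand. □

### Proof of Theorem 4

Convex and concave objectives are handled as in Corollary 1. Otherwise, define $W_\pm\subset\operatorname{int}\Omega$ as in the proof of Lemma 4. These sets are open and nonempty, and they are disjoint by hypothesis. Their union has full measure in $\Omega$.

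Let $P(x)$ be the projection of $-H_f(x)$ onto the positive semidefinite cone. This field is Lipschitz. It equals $-H_f$ on $W_-$ and is zero elsewhere in $\operatorname{int}\Omega$. Hence $\partial_kP_{ij}=\partial_jP_{ik}$ almost everywhere, and so in the sense of distributions. Two applications of the Poincaré lemma give a $C^2$ function $h'$ on $\operatorname{int}\Omega$ with $H_{h'}=P$. Its Hessian is bounded, so it extends continuously to $\Omega$. Since $P\succeq0$ and $H_f+P\succeq0$, it is a dcd.

Let $h$ be any polynomial dcd. At each interior point, $H_h-P$ equals $H_h$ or $H_g$, so $h-h'$ is convex. The field $P$ vanishes on the open set $W_+$ but not on $W_-$, so it is not polynomial. Hence $h-h'$ is not affine, and $h'$ dominates $h$. □
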